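# Mean Shift Segmentation of Noisy Cartoon Images

Claude

*Autonomous unpublished manuscript*

## Abstract

Comaniciu and Meer segment an image by running the mean shift with a uniform window in the spatial-range domain and linking nearby convergence points. We prove that this procedure recovers the true regions at every fixed signal-to-noise ratio as the resolution grows. The model is a periodic $n\times n$ piecewise Lipschitz image, with piecewise $C^1$ edges that may form corners and triple junctions. The noise is independent and symmetric, has level $\sigma$, and has a smooth sub-Gaussian density. Suppose that the spatial and range radii satisfy $\log^5 n\le\sigma_r/\sigma\le\sigma_s^{1/3}$ and $\sigma_s\le\sqrt n$, and that the contrast is at most a fixed multiple of $\sigma$. Then, up to logarithmic factors, there is a contrast threshold at $\sqrt{\sigma\sigma_r/\sigma_s}$. Above it, all pixels at least $2\sigma_s$ from the edges are grouped correctly with high probability. Below it, the image becomes a single region. One choice of the radii, depending only on $n$, therefore locates the edges of every such fixed image within a polylogarithmic number of pixels. The choice of window matters: in the same parameter range, the Gaussian, biweight and triweight kernels break a constant noisy image into at least a constant times $n^2/\sigma_s^2$ regions.

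## 1 Introduction

A segmentation method should return the regions of the scene, and should do so without being told the contrast or the noise level. We prove that mean shift segmentation has both properties, asymptotically, in a standard model of a noisy image.

Mode seeking by the mean shift goes back to Fukunaga and Hostetler [8] and Cheng [4]. Comaniciu and Meer [5] applied it to the position-value pairs of an image, using a uniform window with spatial radius $\sigma_s$ and range radius $\sigma_r$, and formed regions by linking the convergence points. They proved that the density estimate increases along each path, and left the choice of the radii to the application. Other kernels were admitted in [6].

Convergence of the paths is now established for the usual kernels [11, 18]. Consistency is known for independent samples from a density with nondegenerate critical points [1, 2]. These consistency results do not apply to images. The positions form a lattice, and over a homogeneous region the expected density is almost constant in the spatial directions, so the modes found there are produced by the noise. To our knowledge, it has not been proved that linking such modes gives the true regions.

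We consider periodic piecewise Lipschitz images in independent noise of level $\sigma$. Under the assumptions on the edges, the noise and the radii listed in Section 2, we obtain three results.

- The smallest contrast at which the regions are recovered is $\sqrt{\sigma\sigma_r/\sigma_s}$, up to logarithmic factors (Theorem 1). This is far below both $\sigma$ and $\sigma_r$.
- Radii depending only on the image size recover every fixed image of the model at every fixed noise level, apart from a band of polylogarithmic width around the edges (Corollary 1).
- With the usual continuous weights in place of the uniform window, the method fails even on a constant image (Theorem 2).

The following informal picture guides the proofs. For large $\sigma_r$ the mean shift descends the sum of squared residuals in a disc of radius $\sigma_s$. Moving the disc by $\ell$ pixels changes this sum by about $J^2\sigma_s\ell$ near an edge of contrast $J$, and by about $\sigma^2\sqrt{\sigma_s\ell}$ because of the noise. The square root law holds down to $\ell\approx\sigma_s\sigma^2/\sigma_r^2$. Inside a region the landscape is therefore rough, windows are trapped at closely spaced locations, and the convergence points all become linked. An edge overcomes the roughness when $J^2\gg\sigma\sigma_r/\sigma_s$, and then clears a gap that no link can cross.

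Section 2 describes the model, and Section 3 analyzes one mean shift step. The interior of a region is treated in Section 4 and the edges in Section 5. The segmentation theorem follows in Section 6. Continuous weights are examined in Section 7.

## 2 Image Model and Algorithm

A bounded function $f_0$ from the unit torus to $\mathbb R^r$ is called a *cartoon* if the following conditions hold. Gray level images have $r=1$ and color images $r=3$.

- Its *edge set* $\Gamma$ is a finite union of simple $C^1$ arcs, regular up to their endpoints and meeting only there. Each endpoint is shared by two or three arcs, which leave it in different directions.
- It is Lipschitz on each *region*, that is, on each component of the complement of $\Gamma$.
- At every point of $\Gamma$, its limits from the two or three adjacent sectors are pairwise different.

The observed image is

$$u_x=f_x+\sigma\xi_x,\qquad f_x=Jf_0(x/n),\qquad x\in(\mathbb Z/n\mathbb Z)^2, \tag{1}$$

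extended periodically to $\mathbb Z^2$. The *contrast* $J$ satisfies $0\le J\le\sigma$. Since $f_0$ is arbitrary, this allows every fixed signal-to-noise ratio. The vectors $\xi_x$ are independent, with a common even $C^2$ density $\varphi$. We assume that $\varphi$ and its first and second derivatives are bounded by $Ce^{-c|\xi|^2}$. Any nondegenerate centered Gaussian law is an example.

Put $L=\log n$, $R=\sigma_s$ and $S=\sigma_r/\sigma$. Throughout the paper,

$$L^5\le S\le R^{1/3},\qquad R\le\sqrt n. \tag{2}$$

In the proofs we rescale the range so that $\sigma=1$, and take $n$ large. Constants $C,c>0$ may depend on $f_0$ and $\varphi$. All $O$ and $o$ terms are uniform in $R$, $S$ and $J$.

For a point $(y,v)\in\mathbb R^2\times\mathbb R^r$ define

$$a_x=S^2\Big(1-\frac{|x-y|^2}{R^2}\Big),\qquad b_x=|u_x-v|^2,\qquad m_x=f_x-v .$$

The spatial disc is $D(y)=\{x:a_x>0\}$ and the *window* is $W(y,v)=\{x:b_x<a_x\}$. A mean shift step replaces $(y,v)$ by the average $(y',v')$ of the points $(x,u_x)$ with $x\in W$. The algorithm of [5], without its optional removal of small regions, is as follows.

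**Mean Shift Segmentation**

1. For each pixel $x$, start at $(y_1,v_1)=(x,u_x)$ and repeat the step until a fixed point is reached.
2. Link two of these convergence points when their distance, in the coordinates $(y/R,v/S)$ and modulo the period, is less than $1/2$.
3. Give two pixels the same label when their convergence points are joined by a chain of links.

Up to a constant factor, the Epanechnikov density estimate is

$$\Phi(y,v)=\sum_x(a_x-b_x)_+ .$$

The sum of $a_x-b_x$ over the fixed set $W(y_k,v_k)$ is a concave quadratic lower bound for $\Phi$. It is exact at $(y_k,v_k)$ and maximal at the next iterate [5, 7]. Hence

$$\Phi\ge\Phi(y_k,v_k)\quad\text{on the segment from }(y_k,v_k)\text{ to }(y_{k+1},v_{k+1}). \tag{3}$$

Every nonzero step increases $\Phi$ strictly. There are finitely many windows modulo the period, so step 1 terminates.

## 3 Estimates for One Step

Let $p(a,m)=P(|\xi+m|^2<a)$ and $q(a,m)=p(a,0)-p(a,m)$. The function $p$ is the integral of $\varphi(w-m)$ over the ball $|w|^2<a$. Differentiation in $m$ and the evenness of $\varphi$ give the first two of the relations

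$$|q(a,m)|\le C|m|^2,\qquad \big|E[\xi;\,|\xi+m|^2<a]\big|\le C|m|,\qquad \int_0^\infty q(a,m)\,da=|m|^2. \tag{4}$$

The third says that $E|\xi+m|^2-E|\xi|^2=|m|^2$. Note also that $E(a-|\xi+m|^2)_+=\int_0^{a_+}p(t,m)\,dt$.

Choose $K\ge1$ so that $E[1+|\xi|^2;\,|\xi|>K\sqrt L]\le n^{-9}$. Call $v$ *admissible* if $|v|\le2K\sqrt L$. The *rim* of the disc is

$$\Lambda(y)=\{x:0<a_x\le16K^2L\},\qquad |\Lambda|\le CLR^2/S^2=o(R^2).$$

When $\max|\xi_x|\le K\sqrt L$, all iterates are admissible, and $D\setminus\Lambda\subset W\subset D$ for every admissible $v$. In computing expectations we may treat the pixels of $D\setminus\Lambda$ as belonging to $W$. This changes each sum below by $O(n^{-4})$, an error that we omit.

### 3.1 Lattice Sums

We use the classical estimate that a disc of radius $t\ge1$, with any center, contains $\pi t^2+O(t^{2/3})$ lattice points [12].

**Lemma 1** *For all $y\in\mathbb R^2$ and $t>0$,*

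$$\Big|\sum_{|x-y|<t}(x-y)\Big|\le C(1+t)^{5/3},\qquad \Big|\sum_x(x-y)(t^2-|x-y|^2)_+\Big|\le Ct^{5/2}.$$

**Proof** For $\alpha=0,1$ consider the function equal to $x(t^2-|x|^2)^\alpha$ on $|x|<t$ and to zero elsewhere. Its Fourier transform vanishes at the origin. By the Bessel function formulas in [17, Chapter IV], it is at most $Ct^{3/2+\alpha}|k|^{-3/2-\alpha}$ at frequency $k$. For $\alpha=1$, Poisson summation gives the claim.

For $\alpha=0$ we may assume $t\ge2$. Convolve with a smooth radial probability density supported within radius $\tau=t^{-1/3}$. The function changes by $O(t)$, and only within $\tau$ of the circle, where there are $O(t^{2/3})$ lattice points. Poisson summation bounds the smoothed sum by $Ct^{3/2}\tau^{-1/2}=Ct^{5/3}$. ∎

Averaging the first bound over $\xi$ gives

$$\sum_x(x-y)\,p(a_x,0)=O(R^{5/3}). \tag{5}$$

The function $\Phi_0(y)=\sum_xE(a_x-|\xi|^2)_+$ is $\mathbb Z^2$-periodic, and its gradient is $2S^2/R^2$ times this sum. Therefore

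$$\Phi_0(y)=\Phi_0(0)+O(R^{1/3}). \tag{6}$$

### 3.2 Fluctuations

Write $\langle X\rangle=X-EX$, the expectation being taken at fixed $(y,v)$.

**Lemma 2** *With probability at least $1-n^{-2}$ we have $\max|\xi_x|\le K\sqrt L$ and, simultaneously for all $y$ and all admissible $v$,*

$$\Big\langle\sum_{W}(x-y)\Big\rangle=O(LR^2/S),\qquad \Big\langle\sum_W\xi_x\Big\rangle=O(LR),$$

$$\langle\Phi\rangle=O(L^2R),\qquad \Big\langle\sum_D(b_x-a_x)_+\Big\rangle=O(L^2R/S).$$

**Proof** Condition on $\max|\xi_x|\le K\sqrt L$. This preserves independence and changes the expectations negligibly. In the first and fourth sums only the rim terms are random, with ranges $O(R)$ and $O(L)$. The second and third sums have $O(R^2)$ terms, with ranges $O(\sqrt L)$ and $O(L)$. Hoeffding's inequality and a union bound prove the four estimates on a grid of mesh $n^{-30}$ in $(y,v)$.

On passing from a grid point to a point of its cell, a pixel can enter or leave $W$ only if $|a_x-b_x|\le n^{-28}$ at the grid point. These events are independent over $x$ and have probability $O(n^{-14})$. Outside an event of probability $n^{-3}$, at most $C$ of them occur at any grid point. At most $O(R^{2/3})=O(R/S)$ pixels enter or leave $D$. The resulting changes of the sums and of their expectations are within the stated bounds. ∎

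Put $\zeta_x=|\xi_x|^2-E|\xi|^2$. Consider any nonrandom list of polynomially many pixel sets $I$ and coefficient vectors $(\beta_x)$. By Bernstein's inequality and the sub-Gaussian tail bound, outside an event of probability $n^{-2}$ the whole list satisfies

$$\Big|\sum_I\zeta_x\Big|\le C\big(\sqrt{|I|L}+L\big),\qquad \Big|\sum_I\beta_x\cdot\xi_x\Big|\le C\max_I|\beta_x|\sqrt{|I|L}. \tag{7}$$

Discs cut out only polynomially many pixel sets, so each application of (7) below holds for all positions of the discs at once.

### 3.3 The Mean Shift Vector

Let $\mu(y)$ be the mean of $f$ over $D(y)$, and let $\omega(y)$ be the diameter of its set of values there.

**Lemma 3** *On the event of Lemma 2, for all $y$ and all admissible $v$,*

$$|y'-y|\le\frac{CLR}{S^2},\qquad |v'-\mu(y)|\le\frac{CL}{S^2}\big(|v-\mu(y)|+\omega(y)\big)+\frac{CL}{R}.$$

**Proof** We have $|W|\ge R^2$. By Lemma 1, $|\sum_W(x-y)|\le CR^{5/3}+R|\Lambda|$, which gives the first bound. For the second, write

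$$|W|(v'-\mu)=\sum_W\xi_x-\sum_{D\setminus W}(f_x-\mu).$$

The last sum has norm at most $\omega|\Lambda|$. By (4), the first sum has expectation $O(|\Lambda|(|v-\mu|+\omega))$, and by Lemma 2 its fluctuation is $O(LR)$. ∎

## 4 Pinning

We show that convergence points are closely spaced wherever the image varies little. Fix $\delta\in(0,1/20]$, to be chosen in Section 6, and let constants depend on it. Define

$$\ell=\frac{L^5R}{S^2},\qquad h=\sqrt{R\ell}=\frac{L^{5/2}R}{S},\qquad \eta=\frac1{L^2}\sqrt{\frac SR},\qquad \Delta=\frac{\eta\ell}{R}+\frac LR .$$

The traps will have radius $\ell$ and depth $h$. By (2), $L^{10}\le\ell\le R/L^5$. A pixel is *quiet* if the values of $f$ within distance $(1+2\delta)R$ of it form a set of diameter at most $\eta$.

Near a quiet pixel, the range coordinate settles before the window has moved far.

**Lemma 4** *Assume the event of Lemma 2, and let the pixel $z$ be within $\delta R$ of a quiet pixel. For $|y-z|\le\ell$ and admissible $v$,*

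$$|v'-\mu(z)|\le\tfrac1{10}|v-\mu(z)|+C\Delta. \tag{8}$$

*Put $k_0=\lceil L\rceil+1$. The path started at $z$ has $|y_k-z|\le C\ell/L^3$ for $k\le k_0$. It has $|v_k-\mu(z)|\le C\Delta$ whenever $k\ge k_0$ and $y_1,\dots,y_{k-1}$ are within $\ell$ of $z$.*

**Proof** The discs $D(y)$ and $D(z)$ differ in $O(R\ell)$ pixels, so $|\mu(y)-\mu(z)|\le C\eta\ell/R$. Since $\omega(y)\le\eta$ and $L/S^2\le\ell/R$, Lemma 3 gives (8). It also bounds each spatial step by $C\ell/L^4$. The last assertion follows by iterating (8), because $10^{-L}\sqrt L\le\Delta$. ∎

Two standard tools are needed to produce the traps. The first is a maximal inequality. Let the $\xi_x$ be independent and let $|F_x(t,\xi_x)|\le G_x(\xi_x)$, where $t$ ranges over a subset of a Euclidean space of fixed dimension. Suppose that $F_x(t,\xi)$ is computed from $(t,x,\xi)$ by a bounded number of arithmetic operations and comparisons. The family then has bounded pseudodimension [10], and [16, Sections 4 and 7] gives

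$$E\sup_t\Big|\sum_x(F_x-EF_x)\Big|\le C\Big(\sum_xEG_x^2\Big)^{1/2}. \tag{9}$$

The second is a change of measure. Choose a bounded even function $\chi$ with $E\chi(\xi)=0$ and $E\chi(\xi)|\xi|^2=1$. A suitable multiple of a centered indicator of $\{|\xi|>t\}$ will do. For small numbers $\theta_x$, let $Q$ have density $\prod_x(1+\theta_x\chi(\xi_x))$ with respect to $P$. Under $Q$ the noise is still independent, its densities are at most $2\varphi$, and $E_Q\zeta_x=\theta_x$. By the Cauchy–Schwarz inequality, every event $\mathcal A$ satisfies

$$P(\mathcal A)\ge Q(\mathcal A)^2\exp\Big(-C\sum_x\theta_x^2\Big). \tag{10}$$

Let $Z(y)=\sum_{x\in D(y)}\zeta_x$.

**Lemma 5** *With probability $1-O(n^{-2})$, every pixel is within $\delta R$ of a pixel $z$ such that*

$$Z(y)-Z(z)\ge h\qquad\text{whenever }|y-z|=\ell.$$

**Proof** Fix a pixel $x_0$. Put $N=\lceil L^2\rceil$ and $z_j=x_0+(j\lfloor\delta R/N\rfloor,0)$ for $1\le j\le N$. For $|y-z_j|=\ell$, the difference $Z(y)-Z(z_j)$ involves only the annulus

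$$B_j=\{x:R-\ell\le|x-z_j|\le R+\ell\},\qquad |B_j|\le Ch^2 .$$

These annuli overlap very little. A pixel of $B_i\cap B_j$ is within $2R\ell/|z_i-z_j|=o(R)$ of the vertical bisector of $z_iz_j$. Each column in this strip is within $R/2$ of $z_j$, and so meets $B_j$ in $O(\ell)$ pixels. Summing over $i\ne j$, the number of pixels that $B_j$ shares with the other annuli is at most

$$C\ell^2N\log N\le Ch^2L^{-3}\log L .$$

By (7), the shared pixels contribute $o(h)$ to $Z(y)-Z(z_j)$, uniformly in $x_0$, $j$ and $y$. Let $Y_j(y)$ be the contribution of the unshared pixels. The processes $Y_1,\dots,Y_N$ are independent.

For the unshared pixels of $B_j$, take $\theta_x=A/h$ outside $D(z_j)$ and $\theta_x=-A/h$ inside. Take $\theta_x=0$ elsewhere. The discs $D(y)$ and $D(z_j)$ differ in $(4+o(1))h^2$ pixels, of which at least $3h^2$ are unshared. Hence $E_QY_j(y)\ge3Ah$ on the whole circle $|y-z_j|=\ell$.

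By (9), $E_Q\sup_y|Y_j-E_QY_j|\le C_0h$, with $C_0$ independent of $A$. For $A=C_0+1$, Markov's inequality gives $Q(\min_yY_j\ge2h)\ge1/2$. Since $\sum\theta_x^2\le CA^2$, (10) yields $P(\min_yY_j\ge2h)\ge p_0$ for a constant $p_0>0$. All $N$ trials fail with probability at most $(1-p_0)^N\le n^{-4}$. A union bound over $x_0$ completes the proof. ∎

**Proposition 1** *With probability at least $1-1/n$, the conclusions of Lemma 2 hold and every quiet pixel is within spatial distance $2\delta R$ of the convergence point of some pixel.*

**Proof** Given a quiet pixel, take $z$ from Lemma 5 and put $v_0=\mu(z)$. We claim that, uniformly for $|y-z|\le\ell$ and $|v-v_0|\le C\Delta$,

$$\Phi(y,v)-\Phi(z,v_0)=-\big(Z(y)-Z(z)\big)+o(h). \tag{11}$$

*Dependence on the range.* Along the segment from $v_0$ to $v$, the function $\Phi$ is continuous and piecewise quadratic, with gradient $2|W|(v'-v)$ in the range variable. By (8) this gradient is $O(R^2\Delta)$. Thus

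$$|\Phi(y,v)-\Phi(y,v_0)|\le CR^2\Delta^2\le C(\eta^2\ell^2+L^2)=o(h).$$

We may therefore take $v=v_0$, so that $|m_x|\le\eta$ on all the discs involved.

*The expectation.* By (4),

$$\big|\nabla_y(E\Phi-\Phi_0)\big|=\frac{2S^2}{R^2}\Big|\sum_x(x-y)q(a_x,m_x)\Big|\le\frac{CS^2}{R}\,\eta^2|\Lambda|\le CLR\eta^2 .$$

Over a distance $\ell$ this produces a change of at most $CL^2R/S=o(h)$. The change of $\Phi_0$ is $o(h)$ by (6).

*The fluctuation.* From $(a-b)_+=a-b+(b-a)_+$ we obtain

$$\langle\Phi(y,v_0)\rangle=-Z(y)-2\sum_{D(y)}m_x\cdot\xi_x+\Big\langle\sum_{D(y)}(b_x-a_x)_+\Big\rangle .$$

The last term is $o(h)$ by Lemma 2. Apply (7) with the coefficients $f_x-\mu(z)$, listed for all pixels $z$. The middle term then changes by $O(\eta\sqrt L\,h)=o(h)$ between $z$ and $y$. This proves (11).

Now follow the path started at $z$. By Lemma 4, the discs $D(y_{k_0})$ and $D(z)$ differ in $O(h^2/L^3)$ pixels. By (7) and (11),

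$$\Phi(y_{k_0},v_{k_0})=\Phi(z,v_0)+o(h).$$

Suppose that a later segment of the path reaches $|y-z|=\ell$, and consider the first such segment. By Lemma 4 it has $|v-v_0|\le C\Delta$ throughout. At the point of contact, (11) and Lemma 5 give $\Phi\le\Phi(z,v_0)-h+o(h)$. This contradicts (3), so the path ends within $\ell\le\delta R$ of $z$. The excluded events have total probability $O(n^{-2})$. ∎

## 5 Edges

In this section we work on the event of Lemma 2 and assume

$$L\sqrt{S/R}\le J\le1. \tag{12}$$

Let $d(y)$ be the distance from $y$ to $n\Gamma$, in pixels. Call $y$ *inner* if $d(y)>(1-\delta)R$. A pixel with $d>(1+2\delta)R$ is quiet, because $f$ varies around it by $O(R/n)=o(\eta)$.

### 5.1 Local Geometry

A *junction* is a function $\tilde f$ on the plane which takes pairwise different constant values on the sectors cut out by two or three distinct rays with a common apex. A straight edge corresponds to two opposite rays.

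Junctions are the limits of a cartoon at the scale of the window. Let $n\to\infty$ and $d(y_n)\le R$. Along a subsequence, the rescaled edge sets $(n\Gamma-y_n)/R$ converge on bounded sets to the rays of a junction, and

$$f_0\big((y_n+Rs)/n\big)\to\tilde f(s) \tag{13}$$

locally uniformly off the rays. Indeed, $R/n\to0$, and we may assume that $y_n/n$ converges. If $y_n$ stays within $O(R)$ of an endpoint of an arc, the limit is the tangent configuration there. If its distance to the endpoints, divided by $R$, tends to infinity, only one arc is seen and the limit is a straight edge.

The next lemma says that the local variance of a junction has a nonzero gradient when the disc meets an edge and one sector holds the majority.

**Lemma 6** *Let the open unit disc $U$ meet a ray of a junction $\tilde f$, and let one sector occupy more than half of $U$. If $\tilde\mu$ is the mean of $\tilde f$ over $U$ and $\nu$ is the outer normal, then*

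$$V=\int_{\partial U}|\tilde f-\tilde\mu|^2\,\nu\ne0 .$$

**Proof** Place the origin at the apex. Let $e_i$ be the direction of ray $i$, let $\lambda_i$ be its length inside $U$, and put $X_i=\lambda_ie_i$. Let $j_i$ be the counterclockwise jump of $|\tilde f-\tilde\mu|^2$ across this ray. Suppose that $V=0$. By the divergence theorem, $V$ is a quarter turn of $\sum j_iX_i$. Thus

$$\sum_i j_iX_i=0,\qquad \sum_i j_i=0. \tag{14}$$

We claim that $j_i\lambda_i=0$ for every $i$. With two rays this follows from $X_1\ne X_2$.

With three rays, suppose first that some $\lambda_i$ vanishes. Then the apex is not in $U$, so $U$ cannot meet two opposite rays. The nonzero $X_i$ are therefore linearly independent, and the claim follows.

If all three lengths are positive, by (14) it suffices to show that the $X_i$ are not collinear. When the apex lies in $\overline U$, they are three distinct points of $\partial U$. Otherwise let the center of $U$ be $(\varrho,0)$ with $\varrho>1$. The formula for the length of a chord shows that each $X_i=(\alpha,\beta)$ is a zero of

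$$\alpha^2+\beta^2-2\sqrt{\alpha^2-(\varrho^2-1)\beta^2}$$

in the cone $\alpha>\sqrt{\varrho^2-1}\,|\beta|$. The square root is concave on this cone. The displayed function is therefore strictly convex and has at most two zeros on any line. This proves the claim.

It follows that $|\tilde f-\tilde\mu|$ is constant almost everywhere on $U$. Vectors of equal positive length cannot average to zero when one of them has weight greater than $1/2$. Hence $\tilde f=\tilde\mu$ on $U$, which is impossible because $U$ meets a ray. ∎

### 5.2 The Gap

**Proposition 2** *For large $n$, if $(y,v)$ is a fixed point with $v$ admissible and $y$ is within $R/2$ of an inner point, then $y$ is inner.*

**Proof** Otherwise there is a sequence of counterexamples with $n\to\infty$. Pass to a limit (13). Since $d(y)\le(1-\delta)R$, the unit disc $U$ meets a ray. A disc of radius $1-\delta$, centered within $1/2$ of the center of $U$, lies in one sector. Its intersection with $U$ contains a disc of radius $(3/2-\delta)/2>1/\sqrt2$. Lemma 6 therefore applies, and $V\ne0$.

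Since $v'=v$ and $\omega\le CJ$, Lemma 3 gives $v-\mu(y)=o(J)$. Hence $m_x/J$ is bounded on $D(y)$, and at $x=y+Rs$ it tends to $\tilde f(s)-\tilde\mu$, locally uniformly off the rays.

Since $y'=y$, we have $\sum_W(x-y)=0$. Lemma 2 and (5), followed by (2) and (12), give

$$\sum_x(x-y)\,q(a_x,m_x)=O(LR^2/S)=o(R^3J^2/S^2). \tag{15}$$

We now evaluate the same sum as a Riemann sum. For bounded $w$,

$$J^{-2}q(a,Jw)=-\int_0^1(1-t)\,D_m^2p(a,tJw)[w,w]\,dt .$$

These functions of $(a,w)$ are equicontinuous for $0<J\le1$. They are bounded by $Ce^{-ca}$, since $D_m^2p$ is minus the integral of a translate of $D^2\varphi$ over the complement of the ball. By (4), their integral over $a>0$ is $|w|^2$.

If $\vartheta$ is the polar angle about $y$, the area element is $\frac{R^2}{2S^2}\,da\,d\vartheta$. The number of pixels in a fixed rectangle of the $(a,\vartheta)$ plane differs from its area by $O(R)=o(R^2/S^2)$. Every unit interval of $a$ carries $O(R^2/S^2)$ pixels. For bounded $a$, the point $(x-y)/R$ approaches $\partial U$, which meets the rays in finitely many points. Consequently,

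$$\frac{2S^2}{R^3J^2}\sum_x(x-y)\,q(a_x,m_x)\to V .$$

By (15) the limit is zero, a contradiction. ∎

### 5.3 Confinement

**Proposition 3** *For large $n$, a pixel $z$ with $d(z)\ge2R$ has an inner convergence point, located in the same region as $z$.*

**Proof** Put $\Sigma(y,v)=\sum_{D\setminus\Lambda}|m_x|^2$. A pixel of $D\setminus\Lambda$ contributes $-|m_x|^2$ to $E\Phi-\Phi_0$. By (4), a rim pixel contributes $O(L|m_x|^2)$. Moreover,

$$L|\Lambda|=o(R^2),\qquad \max_D|m_x|^2\le C(\Sigma/R^2+J^2),\qquad R^2J^2\ge L^2SR .$$

Together with (6) and Lemma 2, these give

$$\Phi(y,v)=\Phi_0(0)-(1+o(1))\,\Sigma(y,v)+o(R^2J^2), \tag{16}$$

uniformly in $y$ and admissible $v$.

If $y$ is not inner, then $\Sigma\ge cR^2J^2$ for all $v$. Otherwise some limit (13) would be constant on a unit disc meeting one of its rays.

On the other hand, $z$ is quiet. By Lemma 4, its iterate of index $k_0$ is within $o(R)$ of $z$ and has $\Sigma\le CR^2(\eta+\Delta)^2=o(R^2J^2)$. By (3) and (16), the rest of the path, including the segments between iterates, consists of inner points. It therefore crosses no edge. ∎

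## 6 Segmentation

The three propositions determine the labels.

**Theorem 1** *Let $f_0$ be a cartoon, let the noise be as in Section 2, and put*

$$J_*=\sqrt{\sigma\sigma_r/\sigma_s}.$$

*There is $n_0$, depending only on $f_0$ and $\varphi$, such that for $n\ge n_0$ and all parameters satisfying (2), mean shift segmentation of the image (1) has the following properties with probability at least $1-1/n$.*

*(a) If $J_*\log n\le J\le\sigma$, then any two pixels at distance at least $2\sigma_s$ from the edges receive the same label if and only if they lie in the same region.*

*(b) If $J\le J_*/\log^3n$, then all pixels receive the same label.*

**Proof** We first choose $\delta$. The arcs of $\Gamma$ meet at nonzero angles. Near the boundary of each region, a partition of unity therefore gives a smooth unit vector field whose scalar product with every inward normal is bounded below by a positive constant. At a corner this includes both one-sided normals. Along the flow of this field, the distance to $\Gamma$ grows at a rate at least $c_0\in(0,1]$ until it reaches a fixed $t_0>0$. The points of a region at distance at least $t_0$ from $\Gamma$ can be joined within a fixed compact subset of that region. Take $\delta=c_0/30$, with $c_0=1$ if $\Gamma$ is empty.

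Assume the event of Proposition 1. Normalized range coordinates differ by $O(\sqrt L/S)=o(1)$. Hence convergence points at spatial distance at most $R/3$ are linked, and linked points are at spatial distance less than $R/2$.

(a) By Proposition 3, both pixels have inner convergence points in their own regions. By Proposition 2, a convergence point linked to an inner one is again inner. It lies in the same region, because $R/2<(1-\delta)R$. Pixels from different regions thus receive different labels.

Now let two inner convergence points lie in one region. By the first paragraph, they are joined by a curve on which $d\ge(1+3\delta)R$, except on initial and final pieces of length at most $4\delta R/c_0$. Mark points at spacing at most $\delta R$ on the middle piece, including its ends. The pixel nearest to each mark is quiet, so Proposition 1 provides a convergence point within $2\delta R+1$ of the mark.

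Consecutive points so obtained are within $6\delta R<R/3$ of each other. The first and the last are within $(4/c_0+3)\delta R<R/3$ of the two given points. This is a chain of links.

(b) The set of all values of $f$ has diameter $O(J)\le\eta$, so every pixel is quiet. The same construction joins any two convergence points along a straight segment. ∎

### 6.1 Choice of the Radii

The conditions of Theorem 1 can be met without information about the image.

**Corollary 1** *Set $\sigma_r=\log^6n$ and $\sigma_s=\log^{19}n$. Fix any cartoon $f_0$, any noise law as in Section 2, and any $\sigma>0$. For all large $n$, with probability at least $1-1/n$, mean shift segmentation of $f_0(x/n)+\sigma\xi_x$ agrees with the true partition on all pixels at least $2\log^{19}n$ from the edges. On the same event, the number of labels carried by more than $n^{3/2}$ pixels equals the number of regions.*

**Proof** Apply Theorem 1(a) to the cartoon $f_0/\sigma$ with $J=\sigma$. Condition (2) holds for large $n$, and $LJ_*\le\sigma L/S\le\sigma$. Each region has at least $cn^2$ pixels, while the excluded band has $O(n\log^{19}n)$. ∎

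On the unit torus the edges are thus located within $2n^{-1}\log^{19}n$. A vertical edge can be moved by a fraction of a pixel without changing the data, so no method can guarantee an accuracy of smaller order than $1/n$. We have not tried to reduce the logarithmic exponents.

### 6.2 Discussion

Estimators designed for the cartoon model have a developed minimax theory [14]. Theorem 1 concerns a procedure that makes no use of the number or the shape of the regions.

Filters that weight pixels by range similarity are usually understood to need a large jump. Arias-Castro, Salmon and Willett [3] prove that Yaroslavsky's filter matches an oracle when Gaussian noise has level $O(1/\sqrt{\log n})$ relative to the jump, and explain why this breaks down when the two are comparable. In Theorem 1 the jump may be much smaller than the noise, and a window on an edge contains almost all the pixels of its disc from both sides. The regions are separated by the spatial motion of the window. This supports, for segmentation, the advantage that [5] attributed to a moving window.

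Two ingredients of the mechanism have older counterparts. Seeking a neighborhood of least variance is the principle of the filter of Nagao and Matsuyama [15]. Comparing a systematic energy change with a square root fluctuation is familiar from the argument of Imry and Ma [13].

Part (b) is a limitation of the algorithm and not of the data. A comparison of half-window averages already detects a straight edge whose contrast is a large multiple of $\sigma\sqrt{\log n}/\sigma_s$.

## 7 Continuous Weights

Replace the plain average over the window by the average with weights

$$w_x=g\big(t_x+b_x/S^2\big),\qquad t_x=|x-y|^2/R^2 .$$

We assume that $g$ is nonnegative, is not identically zero, and has the form

$$g(t)=\int_0^\infty(\tau-t)_+\,d\gamma(\tau),\qquad \int_0^\infty e^{c\tau}\,d|\gamma|(\tau)<\infty, \tag{17}$$

for a signed measure $\gamma$ and some $c>0$. This includes the weights $e^{-t/2}$, $(1-t)_+$ and $(1-t)_+^2$ of the Gaussian, biweight and triweight kernels. If a path does not converge, any of its accumulation points modulo the period may serve as its convergence point.

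**Theorem 2** *Assume (2) and (17). Let $f$ be constant, let the noise be as in Section 2, and link convergence points at any fixed normalized distance $\rho>0$. There is $c>0$ such that, with probability tending to one, the segmentation has at least $cn^2/\sigma_s^2$ different labels, each carried by at least $\sigma_s^2$ pixels.*

**Proof** Take $f=0$, and let constants depend on $g$ and $\rho$. Put

$$\kappa=\int_{\mathbb R^2}g(|s|^2)\,ds=\frac\pi2\int\tau^2\,d\gamma>0,\qquad T=2\rho+2,\qquad \epsilon=\kappa\rho/50 .$$

*The motion of the window.* By (17),

$$w_x-g(t_x)=-S^{-2}\int\min\{b_x,\,S^2(\tau-t_x)_+\}\,d\gamma(\tau).$$

When $\max|\xi_x|\le K\sqrt L$ and $v$ is admissible, this difference is $O(LS^{-2}e^{-ct_x})$. Hence $\sum w_x=(\kappa+o(1))R^2$. Lemma 1 gives $\sum(x-y)g(t_x)=O(R^{1/2})$. Hoeffding's inequality on a fine grid gives $\sum g(t_x)\xi_x=O(LR)$ for all $y$, with probability tending to one. On these events every spatial step is $o(R)$, and $|v_k|\le1$ for $k\ge2$.

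For a pixel $z$ write $y=z+Rs$. On the set $|s|\le T$, $|v|\le1$ define

$$U_\tau(s,v)=\sum_x\frac{x-y}{R^2}\min\{b_x,\,S^2(\tau-t_x)_+\},\qquad H=-\int U_\tau\,d\gamma(\tau).$$

The step then takes the form

$$s'-s=\lambda\,\big(H(s,v)+o(1)\big),\qquad \lambda=\frac{1+o(1)}{\kappa RS^2}. \tag{18}$$

*Size of the field.* Lemma 1, averaged over the noise, gives $|EU_\tau|\le CS^2R^{-3/2}\tau^{5/4}=o(1)\,\tau^{5/4}$. We also have

$$E\sup_{s,v}|U_\tau-EU_\tau|\le C(1+\tau)^2. \tag{19}$$

Indeed, each summand is bounded by $\sqrt\tau\,(1+|\xi_x|)^2/R$ and vanishes unless $|x-z|\le(T+\sqrt\tau)R$. If this radius is less than $n/2$, the summands are independent and (9) applies. Otherwise $R\le n/R\le2(T+\sqrt\tau)$, and the triangle inequality suffices. The same proof gives (19) under any of the measures $Q$ of Section 4.

Split $H=H^-+H^+$ into the integrals over $\tau\le\tau_0$ and $\tau>\tau_0$. Then $E\sup|H^+|\to0$ as $\tau_0\to\infty$, uniformly in $n$.

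*An attracting configuration.* Let $\psi(s)=|s|^2$ for $|s|\le T_1$ and $\psi(s)=0$ otherwise, where $T_1>T$. Define $Q$ by $\theta_x=(A/R)\,\psi((x-z)/R)$. The quantity

$$E\big[\chi(\xi)\min\{|\xi-v|^2,\,S^2(\tau-t)_+\}\big]$$

is bounded, vanishes for $t\ge\tau$, and tends to $1$ uniformly for $t\le\tau-1/S$. A Riemann sum therefore gives, uniformly in $s$, $v$ and $\tau\le\tau_0$,

$$E_QU_\tau(s,v)\to A\int_{|e|^2<\tau}e\,\psi(s+e)\,de .$$

The limit equals $A\pi\tau^2s/2$ when $\sqrt\tau\le T_1-T$, and is always $O(A(1+\tau)^3)$. We can thus fix $T_1$ so that, for every $A$ and every $\tau_0\ge T_1^2$,

$$\sup|E_QH^-+A\kappa s|\le2A\epsilon\quad\text{for large }n.$$

Next fix $A$ so large that (19) gives $E_Q\sup|H^--E_QH^-|\le A\epsilon/2$ for all $\tau_0$. The event

$$\sup|H^-+A\kappa s|\le3A\epsilon \tag{20}$$

has $Q$-probability at least $1/2$. Since $\sum\theta_x^2=O(1)$, (10) shows that for large $n$ its $P$-probability is at least some $p_1>0$, independent of $\tau_0$.

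Call $z$ a *sink* if (20) holds and $\sup|H^+|\le A\epsilon$. At a sink, the bracket in (18) differs from $-A\kappa s$ by at most $A\kappa\rho/10$. A step from $\rho/5\le|s|\le T$ therefore decreases $|s|^2$ by at least $c/(RS^2)$. A step from $|s|<\rho/5$ ends in $|s|\le\rho/4$. Any path with an iterate of index $k\ge2$ in $|s|\le T$ eventually remains in $|s|\le\rho/4$.

All convergence points with $|s|<T$ thus have $|s|\le\rho/4$. They are linked to each other and to no other point. Their label is carried by every pixel within $R$ of $z$, and so by at least $R^2$ pixels.

*Counting the sinks.* Take $N\ge cn^2/R^2$ pixels $z$ at mutual distances at least $3TR$. For fixed $\tau_0$, each event (20) is independent of all but a bounded number of the others. By Chebyshev's inequality, at least $p_1N/2$ of them occur with probability tending to one.

By Markov's inequality, the probability that $\sup|H^+|>A\epsilon$ at more than $p_1N/4$ of these pixels is arbitrarily small when $\tau_0$ is large. On the remaining event there are at least $p_1N/4$ sinks, with distinct labels. Since $p_1$ does not depend on $\tau_0$, the theorem follows. ∎

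### 7.1 Comparison to Quick Shift

The closest earlier analysis is that of Garreau [9], for a simplified version of quick shift with a Gaussian kernel. On a constant noisy patch, the expected number of local maxima is shown there to be proportional to the area. The density estimate is also shown to increase away from a straight edge when the noise is small and the jump is at least three kernel widths.

Theorem 2 establishes a similar fragmentation for the mean shift iteration itself, and shows that no fixed linking distance repairs it. On the same image, with the same radii, the uniform window and the linking distance $1/2$ return exactly one region, by Theorem 1(b).

## 8 Conclusions

In the cartoon model and the parameter range (2), mean shift segmentation with the uniform window recovers the regions down to the contrast $\sqrt{\sigma\sigma_r/\sigma_s}$, up to logarithmic factors, and merges them below it. For a fixed image and noise level, the radii can be chosen from the image size alone. Recovery relies on the roughness of the density estimate, and fails for the continuous weights (17).

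The results are asymptotic, and the logarithmic exponents are too large to serve as practical settings. They do not describe the labels within $2\sigma_s$ of an edge, where small additional regions may appear. Nonperiodic borders, junctions of four or more regions, and jumps comparable to $\sigma_r$ are not covered.
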